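# Approximating Minimum Attribute Sets under Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ Boolean examples with binary labels, the problem INFRA asks for a smallest set of attributes that determines the label. In the worst case, the best efficiently achievable approximation ratio has order $\ln m$, and the greedy set cover algorithm attains it. We ask what happens if an adversary writes down the examples and every attribute value is then flipped with a small constant probability $\delta$. We show that the best ratio becomes $\ln(1/\delta)$, up to an additive constant. A deterministic polynomial time algorithm that does not know $\delta$ achieves $\ln(1/\delta)+9$ with high probability. Under the randomized Exponential Time Hypothesis, no polynomial time algorithm achieves $\ln(1/\delta)-1$.

Noise also separates the greedy algorithm from the best one. Its ratio is $(1+o(1))\ln^2(1/\delta)$ as $\delta\to0$. Both upper bounds follow from one entropy inequality, which holds simultaneously for all small attribute sets that explain a disturbed sample.

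## 1 Introduction

A basic way to simplify labeled data is to discard as many attributes as possible while keeping differently labeled examples distinguishable. Arpe and Reischuk [5] call this problem INFRA. It is a special case of SET COVER, so the algorithm GREEDY approximates it within $2\ln m+1$ on $m$ examples (Akutsu and Bao [2]). Conversely, the reduction in [5] and the theorem of Dinur and Steurer [8] make the ratio $(1-\varepsilon)\ln m$ NP-hard.

In a separate part of [5], the attribute values are disturbed by random noise. The analysis there concerns randomly drawn examples of suitable target functions. The authors close by observing that a disturbed sample may need many more attributes than the original one. We combine their optimization problem with their noise model and assume nothing about the origin of the examples. Two questions arise:

1. How well can the smallest explaining set of a disturbed sample be approximated?
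2. Is GREEDY still the right algorithm?

Put $\lambda=\ln(1/\delta)$, where $\delta$ is the noise rate. It is not hard to see that noise forces the optimum to lie between about $(\ln m)/\lambda$ and $4(\ln m)/\delta$. This already gives GREEDY a ratio of order at most $\lambda/\delta$, independent of $m$. For small $\delta$, the true answers are exponentially smaller:

| Algorithm | Ratio on disturbed samples |
|---|---|
| best in polynomial time | between $\lambda-1$ (under randomized ETH) and $\lambda+9$ |
| GREEDY | between $\lambda^2-O(\lambda\ln\lambda)$ and $(\lambda+5)^2$ |
| GREEDY RANKING and MODEST RANKING of [5] | at least $(\lambda-1)/(12\delta)$ |

In Section 3 we prove the entropy inequality. The idea is that a set of attributes cannot separate very many pairs of examples only narrowly, since the noise would have merged one of these pairs. Section 4 applies the inequality to GREEDY and gives matching examples. Section 5 presents the algorithm REVOCABLE GREEDY, which selects attributes in small fractions and may take them back. In Section 6 we show that its ratio is optimal up to an additive constant.

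Our model is an instance of the smoothed analysis of Spielman and Teng [13]. The closest earlier results we know are average case analyses of covering problems with fully random incidence matrices [6, 15], and of greedy attribute selection on random examples of particular functions [3, 5]. Neither allows an arbitrary underlying table. For arbitrary tables, the guarantees we know are the logarithmic ones above; see [7] for a graph version.

It is known that covering problems become easier when every element has to be covered many times (see Srinivasan [14]). Our inequality takes the place of such a requirement, which INFRA does not impose. The algorithm combines rounding with alteration [4, 14] and exponential weights as in Young [16]. Local search on a modified objective was applied to SET COVER by Gupta, Lee, and Li [10]. The hardness proof uses Feige's partition systems [9], and it groups variables into blocks as in the subexponential reductions of Aaronson, Impagliazzo, and Moshkovitz [1].

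## 2 Preliminaries

A *table* $T=(X;y)$ has $m$ rows. Row $a$ consists of attribute values $x_1(a),\dots,x_n(a)\in\{0,1\}$ and a label $y(a)\in\{0,1\}$. The rows with label 0 form the set $A$, and those with label 1 form the set $B$. Both sets are nonempty. We write $[n]=\{1,\dots,n\}$, and $X_J(a)$ for the restriction of row $a$ to $J\subseteq[n]$.

Throughout, $\delta\in(0,1/10]$ is a rational constant, and
$$\lambda=\ln(1/\delta),\qquad p=2\delta(1-\delta).$$
The *disturbed table* $\hat T=(\hat X;y)$ arises by flipping each entry $x_i(a)$ independently with a probability $\delta_i\in[\delta,1/2]$. Algorithms see only $\hat T$.

As in [5], the *functional relations graph* has the edge set $S=A\times B$, and attribute $i$ *covers*
$$S_i=\{(a,b)\in S\mid \hat x_i(a)\ne\hat x_i(b)\}.$$
A set $J$ *explains* $\hat T$ if $\bigcup_{i\in J}S_i=S$. The least size of such a set is $\mathrm{opt}(\hat T)$. GREEDY repeatedly selects an attribute that covers the most uncovered edges.

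**Definition 1** A table is *admissible* if $24\delta^{-1}\ln m\le n\le m^{\ln m}$. An algorithm has *$\delta$-smoothed ratio $c$* if it outputs an explaining set of size at most $c\cdot\mathrm{opt}(\hat T)$ with probability $1-o(1)$ as $m\to\infty$, uniformly over admissible tables and rates $\delta_i\in[\delta,1/2]$.

The lower bound on $n$ ensures that an explaining set exists with high probability (Lemma 1). A flip with probability $\delta_i$ is the composition of a flip with probability $(\delta_i-\delta)/(1-2\delta)$ and a flip with probability $\delta$. By conditioning on the former, we assume from now on that all rates equal $\delta$.

"With high probability" (w.h.p.) means with probability $1-o(1)$, and $m$ is always sufficiently large. Hidden constants may depend on $\delta$, except in $O(\lambda\ln\lambda)$, $O(\varepsilon)$, and $O(\sqrt\delta)$, where they are absolute. Let
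$$K=\lfloor1+4\delta^{-1}\ln m\rfloor,\qquad L=\ln^6m .$$
All union bounds in Section 3 range over $\exp(O(\ln^5m))$ events of probability at most $e^{-L}$ each. We use two standard Chernoff bounds.

**Fact 1** Let $Y$ be a sum of independent random variables with values in $[0,c]$, and let $\mu=\mathbb EY$.

(a) $\Pr(Y>2\mu+cL)\le e^{-L}$.

(b) $\Pr(|Y-\mu|>\varepsilon\mu)\le2e^{-\varepsilon^2\mu/(3c)}$ for $0\le\varepsilon\le1$.

Part (a) follows from $\mathbb Ee^{Y/c}\le e^{(e-1)\mu/c}$.

**Lemma 1** *W.h.p., for every nonnegative weighting of $S$, some $S_i$ carries at least a fraction $\delta/2$ of the weight. In this case GREEDY covers any $R\ge1$ remaining edges within $1+2\delta^{-1}\ln R$ steps, and $\mathrm{opt}(\hat T)\le K$.*

**Proof:** An edge lies in each $S_i$ independently with probability at least $p\ge1.8\delta$. By Fact 1(b), it lies in fewer than $\delta n/2$ of them with probability at most $2e^{-pn/12}\le2m^{-3}$. Take a union bound over the edges and average over $i$. □

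## 3 Explaining Sets of a Disturbed Table

### 3.1 Overlap of the Two Classes

For $J\subseteq[n]$ and $u\in\{0,1\}^J$, define
$$P(u)=\sum_{a\in A}\Pr(\hat X_J(a)=u),\qquad Q(u)=\sum_{b\in B}\Pr(\hat X_J(b)=u).$$
These numbers depend on $T$ and $J$, but not on the outcome of the noise.

**Lemma 2** *W.h.p., every explaining set $J$ of size $k\le K$ satisfies:*

*(a) $\sum_u\min\{P(u),1\}\min\{Q(u),1\}\le3L$.*

*(b) $Q(\hat X_J(a))\le L$ for all $a\in A$, and $P(\hat X_J(b))\le L$ for all $b\in B$.*

*(c) $k\ge\lambda^{-1}\ln(m/(2L))$. In particular, $k=\Theta(\ln m)$.*

**Proof:** (a) Fix $J$. A *collision* is a pair of differently labeled disturbed rows that agree on $J$. Replace the rows, one at a time, by a Poisson(1) number of independently disturbed copies.

No such step decreases the probability of having no collision. To see this, condition on all other rows and suppose that they have no collision among themselves. If one copy of the current row avoids a collision with probability $s$, then all its copies do so with probability $e^{s-1}\ge s$.

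After all replacements, the numbers of rows of either label at the points $u$ are independent Poisson variables. Therefore
$$\Pr(J\text{ explains }\hat T)\le\prod_u\Big(1-(1-e^{-P(u)})(1-e^{-Q(u)})\Big).$$
We have $1-e^{-s}\ge(1-1/e)\min\{s,1\}$ and $(1-1/e)^2>1/3$. So a set violating (a) explains $\hat T$ with probability at most $e^{-L}$. Take a union bound over $J$.

(b) Given $\hat X_J(a)=u$, the probability that no row of $B$ lands on $u$ is at most $e^{-Q(u)}$. Take a union bound over $J$ and $a$, and argue symmetrically for $b$.

(c) By symmetry, let $|B|\ge m/2$. Then $Q(u)\ge\delta^km/2$ for all $u$, and (b) applies. □

### 3.2 Counting Close Pairs

We measure distances in a table that is disturbed only in part. Let $I\subseteq J$, and let $F$ be a set of rows. For a row $a$, let $\tilde X(a)\in\{0,1\}^J$ have the disturbed values on $I$ and the original values on $J\setminus I$. Put
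$$X^F(a)=\begin{cases}\hat X_J(a)&\text{if }a\in F,\\ \tilde X(a)&\text{otherwise.}\end{cases}$$
For $u,v\in\{0,1\}^J$, let
$$\kappa(u,v)=\prod_{i\in I:\,u_i\ne v_i}\delta^2\prod_{i\in J\setminus I:\,u_i\ne v_i}\delta .$$

**Lemma 3** *W.h.p., the following holds for every explaining set $J$ of size $k\le K$ and every $I\subseteq J$. Each set $F_0$ of at most $2KL^2$ rows is contained in a set $F$ with*
$$\sum_{(a,b)\in S}\kappa\big(X^F(a),X^F(b)\big)\le e^{2.5\,\delta k}.$$

**Proof:** We write $\lesssim$ for an inequality up to a factor $(\ln m)^{O(1)}$. Fix $I\subseteq J$ with $k\le K$ such that $J$ satisfies (a) and (c) of Lemma 2. These are deterministic conditions, so we are not conditioning on the noise.

*Step 1: A separating region.* Let $r=\lceil\log_2(3L)\rceil+1$ and $M=\delta^{-r-1}$. Then $r\le k$ and $M\lesssim1$. Define
$$U_A=\{u\mid P(u)>M\},\qquad U_B=\{u\mid Q(u)>M\},$$
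and let $U$ consist of all remaining points.

Changing one bit changes $P$ and $Q$ by a factor of at most $1/\delta$. If a point of $U_A$ were equal or adjacent to a point of $U_B$, we would have $P,Q\ge1$ on an $r$-dimensional subcube. This contradicts (a), as $2^r>3L$. Hence every path from $U_A$ to $U_B$ meets $U$. Condition (a) also gives
$$\sum_{u\in U}P(u)Q(u)\le3LM^2,\qquad \sum_{u\in U_B}P(u)\le3LM,\qquad\sum_{u\in U_A}Q(u)\le3LM.\tag{1}$$

*Step 2: Concentration.* Let $\Gamma=(1-\delta)^{-k}$. For every point $u$ and every row $a$,
$$\sum_v\kappa(u,v)\le\Gamma,\qquad \mathbb E\,\kappa(\tilde X(a),u)\le\Gamma\Pr(\hat X_J(a)=u).\tag{2}$$
The first bound holds because $1+\delta\le1/(1-\delta)$. For the second, put $q=\Pr(\hat x_i(a)=u_i)\in\{\delta,1-\delta\}$. A coordinate $i\in I$ contributes the factor $q+(1-q)\delta^2\le q/(1-\delta)$. A coordinate outside $I$ contributes $1$ if $q=1-\delta$, and $\delta$ if $q=\delta$.

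Define
$$\tilde P(u)=\sum_{a\in A}\kappa(\tilde X(a),u),\qquad \tilde Q(u)=\sum_{b\in B}\kappa(\tilde X(b),u).$$
Call $a\in A$ *buried* if $\tilde X(a)\in U_B$, and call $b\in B$ buried if $\tilde X(b)\in U_A$. We apply Fact 1(a) four times, using (1) and (2).

(i) For all $u$, we get $\tilde P(u)\le2\Gamma P(u)+L$ and $\tilde Q(u)\le2\Gamma Q(u)+L$.

(ii) The number of buried rows is $\lesssim\Gamma$. Indeed, $\Pr(\tilde X(a)=u)\le\mathbb E\kappa(\tilde X(a),u)$, so its mean is at most $6LM\Gamma$.

(iii) $\sum_{u\in U}\tilde P(u)Q(u)\lesssim\Gamma$. Here each row of $A$ contributes at most $M\Gamma$, and the mean is at most $3LM^2\Gamma$.

(iv) $\sum_{u\in U}\tilde P(u)\tilde Q(u)\lesssim\Gamma^2$. For this, fix noise on $A$ that satisfies (iii) and the first half of (i). Each row of $B$ contributes at most $\Gamma\max_{u\in U}\tilde P(u)\lesssim\Gamma^2$. The conditional mean is at most $\Gamma\sum_{u\in U}\tilde P(u)Q(u)\lesssim\Gamma^2$.

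By a union bound, w.h.p. (i)–(iv) hold for all the pairs $I\subseteq J$ considered.

*Step 3: Summation.* Now let $J$ be explaining, and assume the conclusions of Lemma 2. Let $F$ consist of $F_0$ and the buried rows, so $|F|\lesssim\Gamma$.

If neither $a$ nor $b$ lies in $F$, a shortest path from $\tilde X(a)$ to $\tilde X(b)$ contains a point $u\in U$ by Step 1. For this point,
$$\kappa(\tilde X(a),\tilde X(b))=\kappa(\tilde X(a),u)\,\kappa(\tilde X(b),u).$$
By (iv), these edges contribute $\lesssim\Gamma^2$ in total.

The edges from a row $a\in F\cap A$ to $B\setminus F$ contribute at most $\tilde Q(\hat X_J(a))\le3\Gamma L$, by (i) and Lemma 2(b). Rows of $F\cap B$ are symmetric. Finally, edges inside $F$ contribute at most $|F|^2$.

The whole sum is thus $\lesssim\Gamma^2\le e^{2.2\delta k}$. Since $k=\Theta(\ln m)$, the claim follows. □

### 3.3 The Entropy Inequality

A vector $\omega\in[0,1]^n$ defines edge weights and their total,
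$$w(e)=\prod_{i:\,e\in S_i}\omega_i,\qquad Z=w(S).$$
Put $\eta=1/(3+\lceil\ln m\rceil)$. Let $\mathcal W$ consist of the following vectors:

- all $\omega\in\{0,1\}^n$ with at most $K$ zeros;
- all $\omega$ with $\omega_i=(1-\eta)^{z_i}$, where the $z_i$ are nonnegative integers with $\sum_iz_i\le\ln^3m$.

Then $|\mathcal W|=\exp(O(\ln^5m))$.

**Theorem 1** *W.h.p., the following holds for every explaining set $J$ of size $k\le K$ and every $\omega\in\mathcal W$ with $Z>0$. Let $H$ be the entropy, in nats, of the distribution $w/Z$, and let $g_i=w(S_i)/Z$. Then*
$$H\le\lambda\sum_{i\in J}g_i\Big(1+\min\Big\{1,\frac{5\delta}{\omega_i}\Big\}\Big)+3\delta k ,$$
*where the minimum is 1 if $\omega_i=0$.*

**Proof:** We first bound the weight that an attribute loses through noise. Fix $\omega\in\mathcal W$ and $i\in[n]$. Let $w_i$ and $Z_i$ be the weights and total obtained when $\omega_i$ is replaced by 1. They do not depend on the noise in column $i$.

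Call a row *$i$-heavy* if its edges have $w_i$-weight more than $Z_i/L^2$. There are at most $2L^2$ such rows. Let $E_i$ be the set of edges outside $S_i$ with an endpoint that is flipped in column $i$ and is not $i$-heavy. We claim that w.h.p., for all $\omega$ and $i$,
$$w_i(E_i)\le5\delta\,w_i(S_i)+3Z_i/L.\tag{3}$$

Condition on all noise except that of the rows of $A$ in column $i$. For each $a\in A$ that is not $i$-heavy, let $c_a$ be the $w_i$-weight of the edges $(a,b)$ with $x_i(a)\ne\hat x_i(b)$. If $a$ is flipped, these are exactly its edges outside $S_i$. Otherwise they are exactly its edges in $S_i$.

Let $Y$ be the sum of $c_a$ over the flipped rows among them. By Fact 1(a), except with probability $e^{-L}$,
$$Y\le2\delta\sum_ac_a+Z_i/L\le2\delta\big(Y+w_i(S_i)\big)+Z_i/L .$$
Since $\delta\le1/10$, this gives $Y\le2.5\delta\,w_i(S_i)+1.25Z_i/L$. Adding the symmetric bound for $B$ and taking a union bound proves (3).

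Now let $J$ and $\omega$ be given. Put $I=\{i\in J\mid\omega_i\le5\delta\}$. Let $F_0$ be the set of rows that are $i$-heavy for some $i\in J\setminus I$, and take $F$ from Lemma 3. For $e=(a,b)$, write $\kappa_e=\kappa(X^F(a),X^F(b))$. Nonnegativity of relative entropy gives
$$H\le\ln\sum_e\kappa_e+\sum_e\frac{w(e)}Z\ln\frac1{\kappa_e}.\tag{4}$$
The first term is at most $2.5\delta k$. We split the second term by coordinates.

A coordinate $i\in I$ contributes exactly $2\lambda g_i$. For $i\in J\setminus I$, suppose that $X^F(a)$ and $X^F(b)$ differ at $i$ although $(a,b)\notin S_i$. Then some endpoint lies outside $F$ and is flipped in column $i$, so $(a,b)\in E_i$. Moreover,
$$w(E_i)=w_i(E_i),\qquad w_i(S_i)=w(S_i)/\omega_i,\qquad Z_i\le Z/(5\delta).$$
By (3), coordinate $i$ contributes at most $\lambda g_i(1+5\delta/\omega_i)+O(1/L)$. The error terms sum to $o(1)$, which is less than $0.5\delta k$. □

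## 4 Greedy and Ranking

### 4.1 An Upper Bound for Greedy

**Theorem 2** *GREEDY has $\delta$-smoothed ratio $(\lambda+5)^2$.*

**Proof:** Assume the conclusions of Lemmas 1 and 2 and of Theorem 1, and let $J$ be an optimal set, of size $k$. Consider a step with $R\ge1$ uncovered edges, of which the best attribute covers a fraction $g$.

Put $\omega_i=0$ for the attributes selected so far, and $\omega_i=1$ for the others. By Lemma 1, $\omega\in\mathcal W$ and $g\ge\delta/2$. We have $H=\ln R$, and $g_i=0$ for selected attributes. Theorem 1 therefore yields
$$\ln R\le\lambda(1+5\delta)kg+3\delta k\le(\lambda+8)kg .$$

In particular, $\ln R\le(\lambda+8)k$ at the start. A step that does not finish the cover lowers $\ln R$ by at least $g$. So it multiplies $\ln R$ by at most $1-1/((\lambda+8)k)$.

After $\lceil\lambda(\lambda+8)k\rceil$ steps, either GREEDY has stopped or $\ln R\le\delta(\lambda+8)k$. By Lemma 1, another $1+2(\lambda+8)k$ steps suffice. The total is at most $(\lambda+2)(\lambda+8)k+2\le(\lambda+5)^2k$. □

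### 4.2 A Matching Example

We construct about $\lambda^2$ groups of rows with rapidly decreasing sizes. One set of $k$ attributes handles all the groups at once, but GREEDY spends about $k$ steps on each.

**Theorem 3** *For sufficiently small $\delta$, every $\delta$-smoothed ratio of GREEDY is at least $\lambda^2-O(\lambda\ln\lambda)$, however ties are broken.*

**Proof:** Let $k\to\infty$, and put
$$\varepsilon=1/\lambda,\qquad q=\lfloor\lambda(\lambda-4\ln\lambda)\rfloor,\qquad\ell=\lceil\lambda^2k\rceil,\qquad\gamma_s=\varepsilon e^{-\varepsilon s}\quad(0\le s\le q).$$
Then $\delta\lambda^3\le\gamma_s\le\varepsilon$. We describe a random table. By averaging, some fixed table is at least as bad.

The attributes are a set $J$ of size $k$, together with $k^2$ *decoys* of each *level* $r=0,\dots,q-1$. The set $B$ consists of $\lceil e^{2\delta\ell}\rceil$ zero rows. The set $A$ consists of groups $A_0,\dots,A_q$, where $A_s$ has $N_s=\lceil e^{(\lambda-1)\gamma_sk}\rceil$ independent rows.

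A row of $A_s$ has ones on a uniformly random subset of $J$ of size $\lceil\gamma_sk\rceil$. Independently, each decoy of level $r$ has value 1 with probability
$$\pi(r,s)=\begin{cases}\big(1+\varepsilon(1-r/q)\big)\gamma_s&\text{if }s\le r,\\0&\text{if }s>r.\end{cases}$$
The table is admissible, since $m=e^{\Theta(k)}$ and $n=\Theta(k^2)$. If an attribute has value 1 with probability $\pi$ in a row of $A$, it covers a given edge at that row with probability $p+(1-2p)\pi$.

*The optimum.* The expected number of edges not covered by $J$ is at most $\sum_s|B|N_s(2\delta)^{\gamma_sk}$. This tends to 0, because $\ln|B|\le2\varepsilon\gamma_sk+O(1)$ and $2\varepsilon<1-\ln2$. Hence $\mathrm{opt}(\hat T)\le k$ w.h.p.

*Concentration.* For a fixed attribute set $I$, let $R(I)$ be the number of uncovered edges, and let $\bar R(I)$ be its expectation. We claim that w.h.p.
$$R(I)=(1\pm3/k)\,\bar R(I)\quad\text{for all $I$ with }|I|\le\ell\text{ and }|I\cap J|\le1.\tag{5}$$

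Let $P(u)$ be the expected number of disturbed rows of $A$ with pattern $u$ on $I$. The entries of such a row on $I$ are independent, and each is 1 with probability at most $1/2$. Thus $P(u)\le P(0)$.

The conditional mean of $R(I)$, given the noise on $B$, is $\sum_{b\in B}P(\hat X_I(b))$. This is a sum of independent terms in $[0,P(0)]$ with mean
$$\bar R(I)\ge|B|(1-\delta)^\ell P(0)=e^{\Omega(k)}P(0).$$
Given the noise on $B$, the number $R(I)$ is in turn a sum of independent terms in $[0,|B|]$, and
$$\bar R(I)\ge\tfrac12|B|N_q(1-p)^\ell=e^{\Omega(k)}|B| .$$
Two applications of Fact 1(b), each with relative error $1/k$, give failure probability $\exp(-e^{\Omega(k)})$. There are only $e^{O(k^2)}$ sets $I$, so (5) follows.

*The choices of GREEDY.* Suppose that the current set $I$ consists of fewer than $\ell$ decoys, and that $\bar R(I)\ge k|B|N_s$ for some $s\ge1$. We claim that the next choice is a decoy of level less than $s$.

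The groups $A_s,\dots,A_q$ account for a fraction $O(1/k)$ of $\bar R(I)$. On each earlier group, compare an unused decoy of level $s-1$ with any attribute of $J$ or any decoy of level at least $s$. Its covering probability is larger by at least $(1-2p)\varepsilon\gamma_q/q-o(1)$. By (5), the fraction of remaining edges actually covered by an attribute $i$ is $1-\bar R(I\cup\{i\})/\bar R(I)+o(1)$. This proves the claim.

*Counting steps.* If GREEDY takes at least $\ell$ steps, we are done. Otherwise, let $\tau_s$ be the first time at which its set $I$ satisfies $\bar R(I)<k|B|N_s$. By (5), no set of at most $\ell$ decoys explains the table. Together with the claim, this shows that these times exist and that
$$0=\tau_0\le\tau_1\le\dots\le\tau_q<\ell .$$

The first $\tau_s$ choices have level less than $s$, and all of the first $\tau_q$ choices are decoys. Considering only the group $A_s$ at time $\tau_{s+1}$, we get
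$$kN_{s+1}>N_s(1-p)^\ell\big(1-(1+\varepsilon)\gamma_s\big)^{\tau_{s+1}-\tau_s}.$$
For large $k$ we have
$$\ln\frac{N_s}{kN_{s+1}}\ge(1-2\varepsilon)\gamma_sk,\qquad-\ell\ln(1-p)\le3\delta\lambda^2k\le3\varepsilon\gamma_sk .$$
Also $-\ln(1-(1+\varepsilon)\gamma_s)\le(1+O(\varepsilon))\gamma_s$. Hence $\tau_{s+1}-\tau_s\ge(1-O(\varepsilon))k$. Summing over $s<q$ gives $\tau_q\ge(\lambda^2-O(\lambda\ln\lambda))k$. □

### 4.3 The Ranking Strategies

GREEDY RANKING and MODEST RANKING [5] sort the attributes once, by decreasing and increasing $|S_i|$ respectively. They output the shortest prefix that explains the table.

**Proposition 1** *Neither ranking algorithm has a $\delta$-smoothed ratio below $(\lambda-1)/(12\delta)$.*

**Proof:** Let $N=\lfloor e^{(\lambda-1)k/2}\rfloor$. Let $B$ consist of $N$ zero rows, and let $A$ consist of three groups $A_1,A_2,A_3$ of $N$ rows each. The attributes are $k$ copies of the indicator of each $A_j$, $k^2$ copies of the indicator of $A_1\cup A_2$, and $k^2$ zero columns. Since $3N^2(2\delta)^k\to0$, w.h.p. the first $3k$ attributes explain $\hat T$.

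By Fact 1(b), w.h.p. $|S_i|/|S|=p+(1-2p)\varphi+o(1)$ for all $i$, where $\varphi=1/3,\ 2/3,\ 0$ for the three kinds of attributes. Both algorithms therefore start with $k^2$ attributes that originally vanish on $A_3\cup B$.

Let $\ell=\lfloor(\ln N)/(2\delta)\rfloor$. On a fixed set of $\ell$ attributes, both $A_3$ and $B$ contain a row without flips, except with probability $2\exp(-N(1-\delta)^\ell)\le2\exp(-N^{0.4})$. By a union bound over these sets, w.h.p. both algorithms output more than $\ell$ attributes. Finally, $\ell/(3k)\to(\lambda-1)/(12\delta)$. □

## 5 Revocable Greedy

The following algorithm keeps a counter $z_i$ for each attribute. As in Section 3.3, it uses $\omega_i=(1-\eta)^{z_i}$ and the resulting weights $w$. It also uses
$$\Psi(\omega)=\sum_{i=1}^n(1-\omega_i)+\sum_{e\in S}\ \prod_{i:\,e\in S_i}\omega_i .$$
If each attribute $i$ is selected independently with probability $1-\omega_i$, then $\Psi$ is the expected number of selected attributes plus the expected number of uncovered edges.

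```
Algorithm Revocable Greedy

z := (0,...,0)
while one of the following rules applies to some i, apply it:
    if w(S_i) > 1 + η               then z_i := z_i + 1
    if w(S_i) < 1 - 2η and z_i > 0  then z_i := z_i - 1
for i = 1 to n do
    replace ω_i by 0 or 1, whichever gives the smaller Ψ
output all attributes i with ω_i = 0
for each edge still uncovered, output an attribute covering it
```

**Theorem 4** *REVOCABLE GREEDY runs in time polynomial in $m$ and $n$, independently of $\delta$, and has $\delta$-smoothed ratio $\lambda+9$.*

**Proof:** Consider the nonnegative potential $\eta\sum_iz_i+Z$, which starts at $|S|$. An increment changes it by $\eta-\eta w(S_i)<-\eta^2$. A decrement changes it by $-\eta+\eta w(S_i)/(1-\eta)<-\eta^2$. So the while loop has at most $|S|/\eta^2$ iterations, and all weights are rationals of polynomial length.

From now on, $z$, $\omega$, $w$, and $Z$ refer to the end of the while loop. Since $\Psi$ is affine in each coordinate, the rounding does not increase it. The output therefore has size at most $\Psi(\omega)$.

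Assume the conclusions of Lemmas 1 and 2 and of Theorem 1, and let $J$ be an optimal set, of size $k$. As neither rule applies,
$$w(S_i)\le1+\eta\ \text{ for all }i,\qquad w(S_i)\ge1-2\eta\ \text{ if }z_i>0.\tag{6}$$
Lemma 1 gives $Z\le2(1+\eta)/\delta$. Put $\xi_i=\ln(1/\omega_i)\ge\eta z_i$. Then
$$\sum_i\xi_i\,w(S_i)=\sum_ew(e)\ln\frac1{w(e)}=ZH-Z\ln Z\le ZH+1.\tag{7}$$

Since $H\le2\ln m$, relations (6) and (7) imply $\sum_iz_i=O(\ln^2m)$. Hence $\omega\in\mathcal W$, and Theorem 1 applies. We insert it into (7) and move the terms with $i\in J$ to the right:
$$\sum_{i\notin J}\xi_iw(S_i)\le\sum_{i\in J}w(S_i)\Big(\lambda+\lambda\min\{1,5\delta e^{\xi_i}\}-\xi_i\Big)+3\delta kZ+1.$$

The function $\xi\mapsto\lambda\min\{1,5\delta e^\xi\}-\xi$ is convex on $[0,\lambda-\ln5]$ and decreasing afterwards. Its maximum on $\xi\ge0$ is thus $\max\{5\delta\lambda,\ln5\}=\ln5$. With (6) and the bound on $Z$, we obtain
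$$(1-2\eta)\sum_{i\notin J}\xi_i\le(1+\eta)(\lambda+\ln5+6)k+1 .$$

Finally, $1-\omega_i\le\min\{1,\xi_i\}$. Since $\eta\to0$ and $k\to\infty$,
$$\Psi(\omega)\le k+\sum_{i\notin J}\xi_i+Z\le(\lambda+7+\ln5+o(1))k\le(\lambda+9)k.\qquad\square$$

## 6 Inapproximability

By Lemma 1, exhaustive search solves disturbed instances in time $n^{O(\ln m)}$, so NP-hardness is not to be expected. We assume instead that there is no $c>0$ for which a bounded-error algorithm decides 3SAT formulas of length $N$ in time $2^{O(N^{1-c})}$. By the sparsification lemma [11], this follows from the randomized Exponential Time Hypothesis.

A *projection game* consists of a bipartite graph $(V,W,E)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. Its *value* is the maximum, over labelings $\sigma:V\cup W\to\Sigma$, of the fraction of edges $e=(v,w)$ with $\pi_e(\sigma(v))=\sigma(w)$.

**Fact 2 (Moshkovitz and Raz [12])** For every constant $\nu>0$, there is a polynomial time reduction from 3SAT formulas of length $N$ to biregular projection games of size at most $N^{1+o(1)}$ over an alphabet of constant size. Satisfiable formulas yield value 1, and unsatisfiable formulas yield value at most $\nu$.

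The intended solution of our reduction has to survive the noise. We therefore place many partition systems side by side in each row, so that this solution covers every edge many times.

**Theorem 5** *Under the assumption above, for every sufficiently small $\delta$, no randomized polynomial time algorithm has $\delta$-smoothed ratio $\lambda-1$. This holds even for tables with $n\le m$.*

**Proof:** Put $D=\lceil\delta^{-1/2}\rceil$ and $\gamma=1/20$. Choose an integer $C$, and then $\nu>0$, such that
$$\frac{D^2(\lambda D)^2}{C}+D^3C^3\nu\le\frac\gamma\lambda.\tag{8}$$
Apply Fact 2. We may assume $|V|\ge\sqrt N$, since otherwise exhaustive search solves the game fast enough. Let
$$G=\lfloor|V|^{1/(3D)}\rfloor,\qquad h=G\lceil|V|G^{-3/2}\rceil,\qquad\ell=\lfloor(\lambda-1)Dh\rfloor .$$

*Stars and colors.* A random *star* is obtained by choosing a uniform vertex of $W$ and $D$ independent uniform edges $e_1,\dots,e_D$ at it. Call this distribution $\mu$. The endpoint $v_j\in V$ of $e_j$ is uniformly distributed.

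If the game has value at most $\nu$, then for all labelings $\sigma,\sigma'$ of $V$ and all $j\ne j'$,
$$\Pr_\mu\big(\pi_{e_j}(\sigma(v_j))=\pi_{e_{j'}}(\sigma'(v_{j'}))\big)\le\nu.\tag{9}$$
Indeed, label $V$ by $\sigma$, and label each vertex of $W$ by projecting $\sigma'$ along a random incident edge. The left side of (9) is the expected fraction of satisfied edges.

Choose independent uniform colorings $\chi_1,\dots,\chi_D:V\to[G]$. The *type* of a star is $(\chi_1(v_1),\dots,\chi_D(v_D))$. The $\mu$-measure of a fixed type has mean $G^{-D}$. Its variance is at most $DG^{-D}/|V|$, because two stars have independent types unless they have the same vertex in some position.

By Chebyshev's inequality, every type has measure at least $G^{-D}/2$, except with probability $4DG^{2D}/|V|=o(1)$. W.h.p., all color classes also have between $|V|/(2G)$ and $2|V|/G$ vertices. Assume both properties from now on.

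*The table.* For each position $j\in[D]$, create $h$ *slots*, $h/G$ of each color. A slot of position $j$ and color $c$ has one attribute for each labeling $\sigma:\chi_j^{-1}(c)\to\Sigma$. The rows of $B$ are zero. Each row of $A$ is generated independently as follows.

1. Using $D$ independent uniform permutations, divide the slots into $h$ *teams*, each with one slot of every position.
2. For each team, draw a star from $\mu$ conditioned on its type being the colors of the team's slots. An attribute $\sigma$ in the team's slot of position $j$ *announces* the symbol $\pi_{e_j}(\sigma(v_j))$.
3. For each team, draw a uniform function $f:\Sigma\to[D]$. An attribute in the team's slot of position $j$ gets value 1 exactly if $f$ maps its announcement to $j$.

The numbers of rows are
$$|A|=\Big\lceil\big((1-1/D)(1-\delta)\big)^{-\ell}e^{2\gamma h}\Big\rceil,\qquad|B|=\Big\lceil(1-\delta)^{-\ell}e^{\gamma h}\Big\rceil .$$
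Thus $m=e^{\Theta(h)}$, and
$$2^{|V|/(2G)}\le n\le Dh|\Sigma|^{2|V|/G}=e^{o(h)}.$$
The table is admissible and has $n\le m$. We disturb it at rate $\delta$.

*Satisfiable formulas.* Take a labeling of value 1 and select its restriction in every slot. This gives $Dh$ attributes. In each team, the selected attributes announce the same symbol, so exactly one of them has value 1. Before the noise, every row of $A$ thus has $h$ ones on the selected attributes.

The expected number of uncovered edges is therefore at most $|A||B|(2\delta)^h$. For small $\delta$,
$$\ln(|A||B|)\le\big((\lambda-1)(1+O(\sqrt\delta))+3\gamma\big)h+O(1)\le(\lambda-0.8)h .$$
As $\ln2<0.8$, we have $\mathrm{opt}(\hat T)\le Dh$ w.h.p.

*Unsatisfiable formulas.* Fix a set $I$ of at most $\ell$ attributes. The *list* of a slot consists of its attributes in $I$. A slot is *crowded* if its list has more than $C$ entries. A uniform slot of a given position has expected list size at most $\ell/h\le\lambda D$, so it is crowded with probability at most $\lambda D/C$.

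Consider the generation of one row of $A$. Call an attribute of $I$ *spoiled* if

(i) another slot of its team is crowded, or

(ii) no slot of its team is crowded, and two attributes of $I$ in different slots of the team announce the same symbol.

The slots of a given team are independent and uniform. So the expected number of its attributes spoiled by (i) is at most $D^2(\lambda D)^2/C$.

For (ii), note that a team receives a given tuple of slots and a given star of the matching type with probability
$$h^{-D}\,\frac{\mu(\text{star})}{\mu(\text{type})}\le2\,(G/h)^D\mu(\text{star}).$$
This is at most twice the probability in the following experiment. Choose one uniform slot for every position and color, independently draw a star from $\mu$, and take the chosen slots that match its type.

In this experiment, also choose a uniform index in $[C]$ for every chosen slot. Label the slot's color class by the list entry with that index, or arbitrarily if there is none. This yields labelings $\sigma_1,\dots,\sigma_D$ of $V$ that are independent of the star. If uncrowded lists in positions $j\ne j'$ have a common announcement, the two responsible entries are chosen with probability at least $C^{-2}$. By (9), such a common announcement has probability at most $C^2\nu$.

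Hence (ii) occurs in a team with probability at most $2\binom D2C^2\nu\le D^2C^2\nu$, and it then spoils at most $DC$ attributes. By (8), the total number $Y$ of spoiled attributes satisfies $\mathbb EY\le\gamma h/\lambda$.

Now condition on the teams and their stars. Within a team, each symbol is announced by unspoiled attributes of at most one slot. Step 3 therefore gives value 0 to all unspoiled attributes of $I$ with probability at least $(1-1/D)^\ell$. The noise preserves these zeros with probability at least $(1-\delta)^\ell$. Each spoiled attribute ends up as 0 with probability at least $\delta$, whatever its original value.

By Jensen's inequality, $\mathbb E\delta^Y\ge e^{-\gamma h}$. So a disturbed row of $A$ vanishes on $I$ with probability at least
$$\big((1-1/D)(1-\delta)\big)^\ell e^{-\gamma h}\ge e^{\gamma h}/|A| .$$
A disturbed row of $B$ vanishes on $I$ with probability at least $(1-\delta)^\ell\ge e^{\gamma h}/|B|$. Thus $I$ explains $\hat T$ with probability at most $2\exp(-e^{\gamma h})$. There are $e^{O(h^2)}$ sets $I$, so $\mathrm{opt}(\hat T)>\ell$ w.h.p.

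*Deciding the formula.* Run the supposed algorithm on $\hat T$, and accept if it returns an explaining set of size at most $\ell$. This is correct with probability $1-o(1)$. The running time is $e^{O(h)}=\exp(N^{1-1/(6D)+o(1)})$ at most, contradicting the assumption. □

## 7 Conclusions and Further Research

Attribute noise of small constant rate $\delta$ changes the approximation threshold of INFRA from order $\ln m$ to $\ln(1/\delta)\pm O(1)$, where the lower bound assumes randomized ETH. GREEDY is optimal up to a constant factor in the worst case, but under noise its ratio is asymptotically the square of the threshold. The static rankings are exponentially worse.

Three questions remain open. First, we have not determined the exact threshold for a given $\delta$. Second, our proofs treat $\delta$ as a constant, and it would be interesting to follow the threshold as $\delta$ decreases with $m$ until the worst case is reached. Third, in Theorem 5 the adversary uses many more than $\ln m$ attributes, while $O(\ln m)$ attributes permit an exact solution in polynomial time. We do not know the threshold for every intermediate number of attributes.
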